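# Infeasibility detection in a regularized inexact interior-point method for linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Kojima, Megiddo and Mizuno reports infeasibility when its iterates become large. Its inexact and regularized versions keep this test, although its justification does not carry over. We ask whether the test can then be wrong, and show that the answer depends on the linear solver. For every positive relative residual tolerance, admissible errors can produce a false report. This holds on every strictly feasible full-rank problem over a polytope with at least two equality constraints, once the initial residual is large enough. Conjugate Gradients started from zero prevents this failure: the iterates obey an explicit bound, for any rank, preconditioner and regularization. Finally, after one rescaling of the new dual variable, any convergent solver gives a polynomial method with a constant forcing term. In $O(n\log(1/\epsilon))$ iterations it solves the problem or certifies that no solution of a prescribed size exists.

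## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ define the pair of linear programming problems
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.\tag{1.1}$$
With a point $(x,y,z)$ we associate
$$p=Ax-b,\quad d=A^Ty+z-c,\quad G=x^Tz,\quad \mu=G/n,\quad F=c^Tx-b^Ty .$$
The point is *feasible* if $p=0$, $d=0$ and $(x,z)\ge0$, and *strictly feasible* if also $(x,z)>0$. We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

Cornelis and Vanroose [4] study an interior-point method whose directions satisfy
$$\begin{pmatrix}A&\delta I&0\\-\rho I&A^T&I\\Z&0&X\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y\\\Delta z\end{pmatrix}=\begin{pmatrix}-p+r\\-d+s\\\beta_1\mu e-Xz\end{pmatrix}.\tag{1.2}$$
Here $\rho,\delta\ge0$ are regularization parameters as in [7], and $\beta_1\in(0,1)$ is the centering parameter. The errors of the linear solver are restricted by
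$$\|r\|\le\eta\|p\|,\qquad\|s\|\le\eta\|d\|,\tag{1.3}$$
with a constant forcing term $\eta\in(0,\beta_1)$, written $1-\tau_1$ or $1-\tau_2$ in [4]. For $\rho=\delta=0$ this is the method of Korzak [9]. If also $r=0$ and $s=0$, it is the method of Kojima, Megiddo and Mizuno [8].

All three methods stop either with an approximate solution or because $\|(x,z)\|_1$ exceeds a large number $\omega$. In the exact case, the second outcome proves that a large region contains no strictly feasible point [8]. Following Korzak, Cornelis and Vanroose remark that no such proof seems possible for inexact directions. Their termination theorem therefore does not guarantee a solution, even when (1.1) is strictly feasible.

Other work on inexact infeasible methods uses different algorithms or accuracy conditions [6, 11]. In particular, Mizuno and Jarre [11] obtain a form of infeasibility detection for their own algorithm. Bounds of $O(n^2\log(1/\epsilon))$ iterations are known when the tolerance is scaled by the smallest singular value of $A$ [18], or when a basis or a sketch of $A$ is used to move the error into the complementarity equation [1, 3, 12, 13]. The analysis of early stopping for Krylov solvers in [16] assumes bounded iterates. We know of no work that decides whether the test can actually fail under (1.3), or whether it can fail for the Conjugate Gradient (CG) directions used in [4].

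We answer both questions and then give a quantitative remedy.

- Condition (1.3) is insufficient for every $\eta>0$ (Theorem 3.1).
- CG on the normal equations, started from zero, has the additional property $r^T\Delta y=0$. This restores the guarantee of [8] (Theorem 3.5).
- If instead $r^T(y+\Delta y)=0$, which one rescaling achieves, a safeguarded version of the method is polynomial (Theorem 3.6 and Corollary 3.7). It matches Mizuno's $O(n\log(1/\epsilon))$ bound for exact directions [10]. It uses only the Euclidean residual, and needs no basis, sketch or singular value of $A$.

Section 2 states the algorithm and two preliminary lemmas, and Section 3 contains the main results. Section 4 explains how the orthogonality conditions are obtained. Section 5 concludes.

## 2. Description of the algorithm

We assume exact arithmetic throughout. Fix $\gamma\in(0,1)$, $\beta_2\in(\beta_1,1)$ and positive numbers $\gamma_p,\gamma_d,\epsilon,\epsilon_p,\epsilon_d$. A point with $(x,z)\ge0$, $G\le\epsilon$, $\|p\|\le\epsilon_p$ and $\|d\|\le\epsilon_d$ is called an *approximate solution*.

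Put $\pi_p(G)=\max\{G/\gamma_p,\epsilon_p\}$ and $\pi_d(G)=\max\{G/\gamma_d,\epsilon_d\}$. We use the closed form of the neighborhood from [4, 8, 9]:
$$\mathcal N=\{(x,y,z):(x,z)\ge0,\ \ x_iz_i\ge\gamma\mu\ \text{ for all } i,\ \ \|p\|\le\pi_p(G),\ \ \|d\|\le\pi_d(G)\}.$$
Let $\epsilon^*=\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$, $\Gamma_p=\epsilon_p/\epsilon^*$ and $\Gamma_d=\epsilon_d/\epsilon^*$. A point of $\mathcal N$ that is not an approximate solution satisfies
$$G>\epsilon^*,\qquad (x,z)>0,\qquad \pi_p(G)\le\Gamma_pG,\qquad\pi_d(G)\le\Gamma_dG.\tag{2.1}$$
The numbers $\Gamma_p$ and $\Gamma_d$ do not change when the three tolerances are multiplied by a common factor.

**Algorithm 1.** Choose $\omega\in(0,\infty]$ and a point $(x^0,y^0,z^0)\in\mathcal N$ that is not an approximate solution. For $k=0,1,\dots$:

1. If $(x^k,y^k,z^k)$ is an approximate solution, stop.
2. If $\|(x^k,z^k)\|_1>\omega$, stop and report infeasibility.
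3. Compute a direction satisfying (1.2) and (1.3).
4. Take the largest step $\alpha_k\in[0,1]$ such that, for all $\alpha\in[0,\alpha_k]$, the point at step-length $\alpha$ lies in $\mathcal N$ and satisfies $G(\alpha)\le(1-\alpha(1-\beta_2))G_k$.

This is the algorithm of [4] with a common primal and dual step-length, a choice that is always admissible there. We omit its extra test for an approximate solution at the boundary of the orthant. That test can only shorten a run, and it never succeeds in the runs constructed for Theorem 3.1.

Step 4 gives
$$\sum_k\alpha_kG_k\le\frac{G_0}{1-\beta_2},\qquad\sum_{k<K}\alpha_k\le T:=\frac{\log(G_0/\epsilon^*)}{1-\beta_2}\quad\text{if }G_K>\epsilon^*.\tag{2.2}$$
Since $G_k\le G_0$, all iterates satisfy $\|p^k\|\le\Gamma_pG_0$ and $\|d^k\|\le\Gamma_dG_0$.

A superscript $+$ refers to the full-step point $(x+\Delta x,y+\Delta y,z+\Delta z)$, which need not be nonnegative. By (1.2),
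$$p^+=r-\delta\Delta y,\qquad d^+=s+\rho\Delta x,\qquad G^+=\beta_1G+\Delta x^T\Delta z.\tag{2.3}$$
With $\bar\eta=(\eta+\beta_1)/2$, we shall use the condition
$$\|p^+\|\le\bar\eta\,\pi_p(G),\qquad\|d^+\|\le\bar\eta\,\pi_d(G),\tag{2.4}$$
which follows from (1.3) when $\rho=\delta=0$. In Section 3.3 we also add to step 4 a safeguard of the kind used in [17]:
$$G(\alpha)\ge(1-\alpha+\alpha\beta_1/2)\,G_k.\tag{2.5}$$

The first lemma is a version of the usual step-length estimate [8, 9].

**Lemma 2.1.** *Let $N=\sum_i\max\{0,-\Delta x_i\Delta z_i\}$. In every iteration, $\Delta x^T\Delta z\le G/(4\gamma)-N$. If (2.4) holds, then with or without (2.5),*
$$1\le c_1\alpha_k\Big(1+\frac{nN_k}{G_k}\Big),\qquad c_1=\max\Big\{\frac1{\beta_1(1-\gamma)},\frac1{4\gamma(\beta_2-\beta_1)},\frac2{\beta_1-\eta}\Big\}.\tag{2.6}$$

*Proof.* The last block of (1.2) gives $4x_iz_i\Delta x_i\Delta z_i\le(\beta_1\mu-x_iz_i)^2$. Hence the positive products $\Delta x_i\Delta z_i$ sum to at most $\frac14(\beta_1^2/\gamma-2\beta_1+1)G\le G/(4\gamma)$. This proves the first claim.

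Let $0\le\alpha\le[c_1(1+nN/G)]^{-1}$. We have $G(\alpha)=(1-\alpha+\alpha\beta_1)G+\alpha^2\Delta x^T\Delta z$ and $-N\le\Delta x^T\Delta z\le G/(4\gamma)$. Therefore
$$(1-\alpha+\alpha\bar\eta)G\le G(\alpha)\le(1-\alpha+\alpha\beta_2)G,\tag{2.7}$$
which gives the descent condition and (2.5). Next,
$$x_i(\alpha)z_i(\alpha)-\gamma\mu(\alpha)\ge(1-\alpha)(x_iz_i-\gamma\mu)+\alpha\beta_1(1-\gamma)\mu-\alpha^2(N+\mu/4)\ge0 .$$
All products $x_i(\alpha)z_i(\alpha)$ are thus positive on the interval, so $(x(\alpha),z(\alpha))>0$ by continuity.

Finally, $p(\alpha)=(1-\alpha)p+\alpha p^+$ has norm at most $(1-\alpha+\alpha\bar\eta)\pi_p(G)$. By (2.7) this is at most $\pi_p(G(\alpha))$. The dual residual is treated in the same way. ∎

The next lemma is the termination result of [4, 9]. We include a proof because we need a constant that does not depend on $\rho$ and $\delta$.

**Lemma 2.2.** *Let $\omega<\infty$ and $b\in\operatorname{range}(A)$, and let the columns of $U$ be an orthonormal basis of $\operatorname{range}(A)$. There is a constant $B$ such that $\|(\Delta x^k,U^T\Delta y^k,\Delta z^k)\|\le B$ in every run with $\rho,\delta\in[0,1]$. If moreover $\delta B\le(\bar\eta-\eta)\epsilon_p$ and $\rho B\le(\bar\eta-\eta)\epsilon_d$, then (2.4) holds and Algorithm 1 stops.*

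*Proof.* Multiply the first block of (1.2) by $U^T$. Then $(\Delta x,U^T\Delta y,\Delta z)$ solves a system of the same form for the full row rank matrix $U^TA$. This system is nonsingular for all $(x,z)>0$ and $\rho,\delta\ge0$.

In step 3, all $x_i$ and $z_i$ lie in $[\gamma\epsilon^*/(n\omega),\omega]$, and the right-hand side is uniformly bounded. Compactness gives $B$.

Since $p^+\in\operatorname{range}(A)$, we have $\|p^+\|=\|U^T(r-\delta\Delta y)\|\le\eta\|p\|+\delta B$. Similarly $\|d^+\|\le\eta\|d\|+\rho B$, and (2.4) follows. Now $N_k\le B^2$ and $G_k>\epsilon^*$, so (2.6) bounds $\alpha_k$ away from zero. By (2.2) the run is finite. ∎

## 3. Convergence analysis

We shall use one fact about polyhedra. There is a constant $H=H(A)$ such that every $x\ge0$ can be written as
$$x=x'+u,\qquad x',u\ge0,\qquad Au=0,\qquad\|x'\|\le H\|Ax\|.\tag{3.1}$$
Indeed, the polyhedron $\{v\ge0:Av=Ax\}$ is the convex hull of its vertices plus its recession cone. One may take for $H$ the largest norm of the pseudoinverse of a set of linearly independent columns of $A$. We also put $\theta_k=\prod_{j<k}(1-\alpha_j)$.

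### 3.1. Residual conditions alone

Exact unregularized directions give $p^k=\theta_kp^0$. Under (1.3) the residual can also turn while it shrinks. We let it turn toward the boundary of the cone $\{Ax:x\ge0\}$, which $b+p^k$ cannot cross.

**Theorem 3.1.** *Let $A$ have full row rank $m\ge2$, and let $a$ be a unit vector with $A^Ta\ge0$. Let $0<\nu<\eta$, $p^0\ne0$ and $\varphi=\arcsin(\max\{0,a^Tp^0\}/\|p^0\|)$. Suppose that*
$$\max\{a^Tb,\epsilon_p\}\le\ell:=\frac\nu4\exp(-\varphi/\nu)\,\|p^0\|.\tag{3.2}$$
*Then for every $\omega<\infty$ and all sufficiently small $\rho,\delta\ge0$, some run of Algorithm 1 with $s^k=0$ reports infeasibility. For $\omega=\infty$ and $\rho=\delta=0$, some such run never stops. In these runs $\|p^k\|>\epsilon_p$ for all $k$.*

*Proof.* Choose a plane through the origin that contains $a$ and $p^0$. Identify it isometrically with $\mathbb C$ so that $a=-\mathrm i$ and $\operatorname{Re}p^0\ge0$. Then $a^Tp=-\operatorname{Im}p$ on this plane, and $\arg p^0\in[-\varphi,\pi/2]$. If $x\ge0$ and $p=Ax-b$ lies in the plane, then $a^TAx\ge0$ gives
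$$\operatorname{Im}p\le a^Tb\le\ell.\tag{3.3}$$

First let $\delta=0$, and choose $r^k=\mathrm i\nu p^k$ and $s^k=0$. These errors satisfy (1.3), and (1.2) is solvable because $A$ has full row rank. Along the step,
$$p(\alpha)=(1-\alpha+\mathrm i\nu\alpha)p^k,\qquad\frac{\mathrm d}{\mathrm d\alpha}\log p(\alpha)=\frac{-1+\alpha(1+\nu^2)+\mathrm i\nu}{(1-\alpha)^2+\nu^2\alpha^2}.$$
The residuals therefore follow a polygonal path in the plane that avoids the origin, and its continuous argument increases. For $\alpha\ge0$, the real part of the derivative is at least $-1/\nu$ times its imaginary part. Integrating along the path gives
$$\|p\|\ge\|p^0\|\exp\big(-(\arg p+\varphi)/\nu\big).$$

Let $\psi=\arctan\nu$, so that $\psi\le\nu$ and $\sin\psi>\nu/\sqrt2$. By (3.3), $\sin(\arg p^0)\le\nu/4$, and hence $\arg p^0<\psi$. As long as $\arg p\le\psi$,
$$\|p\|\ge\frac{4\ell}{\nu\exp(1)}>\ell\ge\epsilon_p.\tag{3.4}$$
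If the argument reached $\psi$, we would have $\operatorname{Im}p>4\ell/(\sqrt2\exp(1))>\ell$, contradicting (3.3). Thus (3.4) holds along the whole path. The only properties of the step-lengths used here are that they are nonnegative and keep $x\ge0$.

The algorithm consequently never stops in step 1, which proves the claim for $\omega=\infty$. For $\omega<\infty$ and small $\rho$, it stops by Lemma 2.2, so it stops in step 2.

For $\delta>0$, the same directions solve (1.2) with $r^k=\mathrm i\nu p^k+\delta\Delta y^k$. By Lemma 2.2 and (3.4), this error satisfies (1.3) whenever $\delta B\le(\eta-\nu)\epsilon_p$. The same iterates then form a run for this $\delta$. ∎

If the primal feasible set is nonempty and bounded, a vector $a$ exists by Gordan's theorem. Since $\varphi\le\pi/2$, condition (3.2) then holds for every starting point with a sufficiently large residual, however small $\eta$ is. When $\varphi$ is small, a moderate residual is enough.

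**Example 3.2.** Minimize $x_1+x_2+2x_3$ subject to $x_1+x_3=2$, $0.01x_2=0.01$ and $x\ge0$. The point $(e,0,c)$ is strictly feasible. Start from $(3e,0,c)$ with the parameters $\eta=0.05$, $\gamma=\gamma_p=\gamma_d=10^{-8}$ and $\epsilon_p=10^{-8}\|b\|$ of [4]. For $a=(0,1)^T$ and $\nu=0.04$ we have $p^0=(4,0.02)^T$, $\varphi<0.005$ and $\ell>0.035>a^Tb$. Hence Theorem 3.1 applies.

**Remark 3.3.** For $\varphi\le\eta$, the bound on $a^Tb$ in (3.2) is sharp up to an absolute factor. Let $\rho=\delta=0$ and $s^k=0$, and let $(\bar y,\bar z)$ be strictly dual feasible. If $a^Tb>\eta\|p^0\|$ for *every* unit vector $a$ with $A^Ta\ge0$, then all runs are uniformly bounded.

To see this, note that $\|p^k\|$ is nonincreasing, so $p^k=\theta_kp^0+(1-\theta_k)\tilde r$ with $\|\tilde r\|\le\eta\|p^0\|$. By Farkas' lemma, compactness and (3.1), we can write $b+\tilde r=A(x'+te)$ with a fixed $t>0$ and a uniformly bounded $x'\ge0$. Put $\tilde x=\theta_kx^0+(1-\theta_k)(x'+te)$ and $\tilde z=\theta_kz^0+(1-\theta_k)\bar z$. As in [8], $(x^k-\tilde x)^T(z^k-\tilde z)=0$. This gives $\tilde z^Tx^k+\tilde x^Tz^k\le G_0+\tilde x^T\tilde z$, where $\tilde x$ and $\tilde z$ are bounded above and away from zero.

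### 3.2. Conjugate Gradient directions

We now assume that
$$s^k=0,\qquad(r^k)^T\Delta y^k\le G_k\qquad\text{for all }k.\tag{3.5}$$
CG started from zero satisfies this with $(r^k)^T\Delta y^k=0$, wherever it is stopped (Section 4). This orthogonality underlies truncated Newton methods [5], and CG directions were analyzed within a feasible dual barrier method in [2]. Here it will bound the total decrease of $b^Ty$, although the iterates are infeasible and the system is regularized.

**Lemma 3.4.** *Let $\rho,\delta\ge0$ be arbitrary and assume (3.5). Let $(\bar x,\bar y,\bar z)$ be feasible, and let $\lambda>0$ satisfy $\theta_kz^0+(1-\theta_k)\bar z\ge\lambda e$ for all $k$. Define*
$$c_2=H(\|b\|+\Gamma_pG_0),\qquad c_3=\max\Big\{\|x^0\|,\ c_2+\frac{G_0+\rho c_2^2/2}{\lambda}\Big\},$$
$$c_4=\bar x^Tz^0+2\Gamma_dG_0\|\bar x\|+\frac\rho2\|x^0\|^2+\frac{(2+nc_3^2\Gamma_d^2)G_0}{\gamma(1-\beta_2)},$$
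*and let $S=\sum_i(z_i/x_i)(x_i^+)^2$. Then every iterate satisfies*
$$\|x^k\|\le c_3,\qquad\bar x^Tz^k+\frac12\sum_{j<k}\alpha_jS_j\le c_4.$$

*Proof.* We first bound $x^k$. By (2.3), $d^{k+1}=(1-\alpha_k)d^k+\rho(x^{k+1}-x^k)$. Define $\hat x^0=x^0$ and $\hat x^{k+1}=(1-\alpha_k)\hat x^k+\alpha_kx^k$. Induction gives
$$d^k=\theta_kd^0+\rho(x^k-\hat x^k).$$

It suffices to consider an index $k$ with $\|x^k\|\ge\|x^j\|$ for all $j\le k$. Then $\|\hat x^k\|\le\|x^k\|$, and hence $(x^k)^T(x^k-\hat x^k)\ge\frac12\|x^k-\hat x^k\|^2$. Split $x^k=x'+u$ as in (3.1), so that $\|x'\|\le c_2$. It follows that
$$u^T(x^k-\hat x^k)\ge\tfrac12\|x^k-\hat x^k\|^2-c_2\|x^k-\hat x^k\|\ge-c_2^2/2.$$
Because $Au=0$, we have $u^Tc=u^T\bar z$ and $u^Td^0=u^T(z^0-\bar z)$. Using $0\le u\le x^k$, we obtain
$$G_0\ge u^Tz^k=u^T(c+d^k)=u^T\big(\theta_kz^0+(1-\theta_k)\bar z\big)+\rho u^T(x^k-\hat x^k)\ge\lambda\|u\|-\rho c_2^2/2 .$$
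This proves $\|x^k\|\le c_3$.

Now consider one iteration and drop the index. The first block of (1.2) reads $b=Ax^++\delta\Delta y-r$. Together with (3.5) and the second block, it gives
$$b^T\Delta y\ge(x^+)^TA^T\Delta y-G=-(x^+)^T(d+\Delta z)+\rho(x^+)^T\Delta x-G.$$
Put $v_i=x_i^+/x_i$. The third block reads $x_i\Delta z_i=\beta_1\mu-x_iz_iv_i$, so
$$-x_i^+(d_i+\Delta z_i)=x_iz_iv_i^2-(\beta_1\mu+x_id_i)v_i\ge\frac12x_iz_iv_i^2-\frac{\mu^2+x_i^2d_i^2}{\gamma\mu}.$$
Sum over $i$, using $x_i\le c_3$ and $\|d\|\le\Gamma_dG$. For $\alpha\in[0,1]$ we also have $2\alpha(x^+)^T\Delta x\ge\|x+\alpha\Delta x\|^2-\|x\|^2$. Hence
$$b^T(y^{j+1}-y^j)\ge\frac{\alpha_jS_j}2+\frac\rho2\big(\|x^{j+1}\|^2-\|x^j\|^2\big)-\frac{2+nc_3^2\Gamma_d^2}{\gamma}\,\alpha_jG_j .$$
Sum over $j<k$ and apply (2.2). The second claim now follows from the identity $\bar x^T(z^k-z^0)=\bar x^T(d^k-d^0)-b^T(y^k-y^0)$. ∎

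**Theorem 3.5.** *Let $A$ have any rank, and assume (3.5).*

*(i) Let $(\bar x,\bar y,\bar z)$ be strictly feasible and take $\lambda=\min_i\min\{\bar z_i,z_i^0\}$. For all $\rho,\delta\ge0$, every iterate satisfies*
$$\|(x^k,z^k)\|_1\le\omega_0(\rho):=\sqrt n\,c_3+c_4/\min_i\bar x_i.$$
*If $\omega_0(1)\le\omega<\infty$ and $\rho,\delta$ are sufficiently small, Algorithm 1 returns an approximate solution.*

*(ii) If (1.1) has a feasible point, $\rho=\delta=0$ and $\omega=\infty$, then Algorithm 1 returns an approximate solution.*

*Proof.* Part (i) follows from Lemmas 3.4 and 2.2, since $\omega_0$ is nondecreasing in $\rho$.

For (ii), suppose that the run is infinite. By (2.2), $\sum_k\alpha_k\le T$. After discarding finitely many iterations, we may assume that all $\alpha_k\le1/2$. Then $\theta_k\ge\exp(-2T)$, and Lemma 3.4 applies with $\lambda=\exp(-2T)\min_iz_i^0$. It gives $\sum_k\alpha_kS_k<\infty$.

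In the notation of the previous proof,
$$-\Delta x_i\Delta z_i=(v_i-1)(x_iz_iv_i-\beta_1\mu)\le2x_iz_iv_i^2+\frac{(x_iz_i+\beta_1\mu)^2}{4x_iz_i}+\beta_1\mu.$$
Hence $N_k\le2S_k+2G_k/\gamma$. Since $G_k>\epsilon^*$, the right-hand side of the inequality in (2.6) is summable over $k$. This is impossible, because its left-hand side is $1$. ∎

The bound $\omega_0$ does not involve $\eta$ or $\delta$, and it depends on the tolerances only through their ratios. A report of infeasibility thus excludes every strictly feasible point for which $\omega_0(\rho)\le\omega$. As in [8], the excluded region exhausts the positive orthant as $\omega\to\infty$.

### 3.3. A test on the objective gap

The constant $H$ can be large, and Theorem 3.5 gives no polynomial iteration bound. Both drawbacks disappear if we control the objective gap $F$ directly. Expanding the definitions shows that, for any point $(x,y,z)$ and any feasible $(\bar x,\bar y,\bar z)$,
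$$F=G+y^Tp-x^Td,\qquad\bar z^Tx+\bar x^Tz=\bar x^T\bar z+F-\bar y^Tp+\bar x^Td.\tag{3.6}$$
An exact unregularized direction has $F^+=G^+$. We ask only for
$$F^+\le G^++G.\tag{3.7}$$

**Algorithm 2.** Choose $\Lambda>0$ and change Algorithm 1 as follows.

- In step 2, also stop if $F_k<-\Lambda G_k$.
- In step 3, replace (1.3) by (2.4) and (3.7).
- In step 4, also impose (2.5).

The new stopping rule is an approximate Farkas test in the spirit of Todd and Ye [15].

**Theorem 3.6.** *Let $c_5=2+1/(4\gamma)$. Every run of Algorithm 2 has the following properties.*

*(i) For every feasible $(\bar x,\bar y,\bar z)$ and every $k$,*
$$\bar z^Tx^k+\bar x^Tz^k\le\bar x^T\bar z+\max\{F_0,c_5G_0\}+(\Gamma_p\|\bar y\|+\Gamma_d\|\bar x\|)G_0.$$

*(ii) If the run stops because $F_k<-\Lambda G_k$, then (1.1) has no optimal pair with $\Gamma_p\|y^*\|+\Gamma_d\|x^*\|\le\Lambda$.*

*(iii) The number of steps is at most*
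$$1+c_1T+c_1n\big[\max\{F_0/G_0,0\}+\Lambda+(\Lambda+2c_5/\beta_1)T\big].$$

*Proof.* By (3.7), (2.3) and Lemma 2.1, $F^+\le c_5G-N$. Since $F$ is linear,
$$F_{k+1}+\alpha_kN_k\le(1-\alpha_k)F_k+\alpha_kc_5G_k.\tag{3.8}$$
Induction gives $F_k\le\max\{F_0,c_5G_0\}$, and (i) follows from (3.6).

For an optimal point, $(x^*)^Tz^*=0$. Thus (3.6) and (2.1) give $-F_k\le(\Gamma_p\|y^*\|+\Gamma_d\|x^*\|)G_k$, which proves (ii).

For (iii), suppose that the run does not stop at the iterates $0,\dots,K$. Then $q_k:=F_k/G_k\ge-\Lambda$ for $k\le K$. For $k<K$, step 4 gives
$$\max\{1-\alpha_k,\beta_1/2\}\,G_k\le G_{k+1}\le G_k .$$
Hence $t_k=(1-\alpha_k)G_k/G_{k+1}$ lies in $[1-\alpha_k,1]$, and so $t_kq_k\le q_k+\alpha_k\Lambda$. Dividing (3.8) by $G_{k+1}$ yields
$$q_{k+1}+\alpha_kN_k/G_k\le q_k+\alpha_k(\Lambda+2c_5/\beta_1).$$
Summing and using (2.2), we find
$$\sum_{k<K}\alpha_kN_k/G_k\le q_0+\Lambda+(\Lambda+2c_5/\beta_1)T .$$
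Finally, summing (2.6) gives $K\le c_1T+c_1n\sum_{k<K}\alpha_kN_k/G_k$. ∎

**Corollary 3.7.** *Let $b\in\operatorname{range}(A)$, $R\ge1$ and $0<\epsilon\le1/2$, and put $\xi=R(1+\|A\|+\|b\|+\|c\|)$. Run Algorithm 2 from $(\xi e,0,\xi e)$ with*
$$\rho=\delta=0,\quad\gamma_p=\gamma_d=R,\quad\epsilon_p=\epsilon_d=\epsilon/R,\quad\Lambda=1,\quad\omega=\infty.$$
*Use any solutions of (1.2) with*
$$s=0,\qquad r^T(y+\Delta y)=0,\qquad\|r\|\le\eta\max\{G,\epsilon\}/R.\tag{3.9}$$
*Within $O(n\log(n\xi^2/\epsilon))$ steps, the algorithm returns an approximate solution or certifies that no optimal pair has $\|x^*\|+\|y^*\|\le R$. The implied constant depends only on $\gamma,\beta_1,\beta_2$ and $\eta$.*

*Proof.* We have $G_0=n\xi^2$ and $F_0\le\xi\sqrt n\|c\|\le G_0$. Moreover,
$$R\|p^0\|\le R(\xi\sqrt n\|A\|+\|b\|)\le G_0,\qquad R\|d^0\|\le R(\xi\sqrt n+\|c\|)\le G_0,$$
so the starting point lies in $\mathcal N$. By (2.3) and (3.6), condition (3.9) implies (2.4) and $F^+=G^+$. Apply Theorem 3.6 with $\epsilon^*=\epsilon$ and $\Gamma_p=\Gamma_d=1/R$. ∎

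The norm bound in (3.9) is implied by (1.3), because the iterates lie in $\mathcal N$.

The orthogonality in (3.9) cannot be dropped. Consider a solvable problem with $A$ and $a$ as in Theorem 3.1. Then $a^TAe>0$, so (3.2) holds for all large $R$. The proof of (3.4) is unaffected by the safeguard, and for large $R$ the test $F_k<-G_k$ is never met. Without (3.7) the method can therefore run forever.

## 4. Implementation details

### 4.1. The normal equations

Put $D=X^{-1}Z+\rho I$ and $g=d+\beta_1\mu X^{-1}e-z$. As in [4], complete any vector $\Delta y$ to a direction by
$$\Delta x=D^{-1}(A^T\Delta y+g),\qquad\Delta z=-d-A^T\Delta y+\rho\Delta x.$$
Then (1.2) holds with $s=0$ and $r=M\Delta y-w$, where
$$M=AD^{-1}A^T+\delta I,\qquad w=-p-AD^{-1}g.$$
The system $M\Delta y=w$ has a solution $\Delta y^*$ if $\delta>0$ or $b\in\operatorname{range}(A)$, which we assume.

Consider CG started from zero, with any symmetric positive definite preconditioner. Each iterate minimizes $\frac12v^TMv-w^Tv$ over a linear subspace [14]. Its residual is orthogonal to that subspace, and hence to the iterate itself. Thus (3.5) holds. This covers the preconditioner $LL^T$ of [4], however inaccurate the nonsingular factor $L$ may be.

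The zero start matters. With an unrestricted initial guess, CG can return the directions of Theorem 3.1.

### 4.2. Other solvers

Either orthogonality condition can be enforced afterwards, with one more product with $M$. Write $\|v\|_M=(v^TMv)^{1/2}$.

**Lemma 4.1.** *Given $\Delta y$, let $v=\Delta y$ or $v=y+\Delta y$. Put $t=r^Tv/v^TMv$, with $t=0$ if $Mv=0$, and let $\Delta y'=\Delta y-tv$. The residual $r'=M\Delta y'-w$ is orthogonal to $\Delta y'$ in the first case, and to $y+\Delta y'$ in the second. In both cases*
$$\|r'\|\le\|M\|^{1/2}\|\Delta y-\Delta y^*\|_M.$$

*Proof.* We have $(r')^Tv=r^Tv-t\,v^TMv=0$. When $Mv=0$, this holds because $r\in\operatorname{range}(M)$. The vector $\Delta y'$, respectively $y+\Delta y'$, equals $(1-t)v$, which proves the orthogonality.

Finally, $t$ minimizes $\|\Delta y-tv-\Delta y^*\|_M$, and $\|r'\|\le\|M\|^{1/2}\|\Delta y'-\Delta y^*\|_M$. ∎

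Any convergent solver, followed by this rescaling of $y+\Delta y$, therefore meets (3.9) after finitely many inner iterations.

A regularized factorization can serve as the preconditioner in Corollary 3.7. Regularization may also be kept in the system itself. If $s=0$ and $r^Ty^+=0$, then (2.3) and (3.6) give
$$F^+-G^+=-\delta\Delta y^Ty^+-\rho\Delta x^Tx^+\le\tfrac14\big(\delta\|y\|^2+\rho\|x\|^2\big).$$
Suppose that $A$ has full row rank, $\omega<\infty$ and (1.3) holds. Then $x$ and $y$ are uniformly bounded in step 3, while $G>\epsilon^*$. For all sufficiently small $\rho$ and $\delta$, this gives (3.7), and the proof of Lemma 2.2 gives (2.4). Theorem 3.6 then applies.

## 5. Conclusions and outlook

No fixed positive relative residual tolerance justifies the infeasibility test of the inexact method. The test is nevertheless valid for CG started from zero, because of the orthogonality of its residual. Orthogonality to the new dual variable gives, in addition, a polynomial iteration bound and a checkable certificate.

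The analysis assumes exact arithmetic and a common primal and dual step-length, and we report no numerical experiments. Conditions (3.5) and (3.7) are inequalities with slack, so they can be checked in a mixed-precision code. We do not know whether (1.3) and (3.5) alone give a polynomial bound, or whether Theorem 3.5 extends to inexact solves of the augmented system, where $s\ne0$.
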